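\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Value of Side Bets in Optimal Derivative Design\\ under Adverse Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal reduces her risk by selling derivatives to mean-variance agents. An agent's random endowment and his risk aversion, a number in $[a,1]$, are private information. We ask what the principal gains from side bets, that is, from gambles that are uncorrelated with the underlying risk factors and cancel across agents. Her risk measure is convex and dominates the expected loss, and she may split the market at random. We show that side bets multiply her optimal risk reduction by at most a universal constant times $(\log(4/a))^{1/3}$, for any number of factors and any distribution of types. Suitable markets attain this order with one factor, and attain it up to a power of $\log\log(4/a)$ with any finite number of factors. The multiplier is bounded if the two characteristics are independent, and equals one if either is known. It also equals one with infinitely many factors, but then an optimal catalogue without side bets need not exist.
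\end{abstract}

\section{Introduction}

The issuer of a structured product decides which risks its payoff depends on. She can combine a hedge that her customer needs with an exposure that has nothing to do with his business. If she sells the opposite exposure to another customer, her own book is unaffected. She has then arranged a \textsl{side bet} between two risk averse people. Under full information this only destroys surplus. When customers have hidden characteristics, however, it may keep some of them away from a cheap product that was designed for others.

In this paper we determine how much such bets can be worth. The question comes from the work of Horst and Moreno-Bromberg \cite{HM}. They brought the risk transfer problem of Barrieu and El Karoui \cite{BE} together with the model of derivative design of Carlier, Ekeland and Touzi \cite{CET}, which builds on the screening theory of Mussa and Rosen \cite{MR} and Rochet and Chon\'e \cite{RC}. To prove that an optimal catalogue exists, they first allow contracts whose variance is too small for incentive compatibility. They then restore the variance by adding positions that sum to zero across agents. This step is a device of the proof, and in their model side bets have no value (Proposition \ref{small}). In a footnote, and again in their conclusions, they point to agents with random endowments. We show that if these endowments are hidden as well, then catalogues without side bets may achieve only an arbitrarily small fraction of the possible risk reduction. For risk aversions in $[a,1]$ and any finite number of risk factors, the worst fraction is $(\log(1/a))^{-1/3+o(1)}$ as $a\to0$.

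It has long been known that noise can relax incentive constraints; see Arnott and Stiglitz \cite{AS}, Strausz \cite{St} and Gauthier and Laroque \cite{GL}. The closest quantitative results concern a monopolist who sells lotteries over several goods to a risk neutral buyer. Briest, Chawla, Kleinberg and Weinberg \cite{BCKW} proved that the gain from lotteries is unbounded when valuations are correlated. Hart and Nisan \cite{HN} showed that two goods suffice for this, and Chawla, Malec and Sivan \cite{CMS} obtained constant bounds under independence. In those models a menu without lotteries has finitely many entries. Here a principal who forgoes side bets can still price a whole Hilbert space of claims, and can use one risk factor as noise while she screens along another. We know of no earlier result that determines how the gain grows against such a benchmark.

For the upper bound we remove the side bets from an arbitrary catalogue. Each contract is replaced by a hyperplane of claims, all sold at one price, and the hyperplanes are shifted at random. The loss does not depend on the dimension. For the lower bound we borrow from \cite{BCKW,HN} the idea of arranging types on exponentially separated scales, and from \cite{HN} that of passing through successive layers of contracts. The new ingredients are a distribution of endowments whose risk aversion classes are well mixed along every straight line, and an inequality for distance functions which shows that no catalogue without side bets can sort these classes profitably.

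Section \ref{setup} describes the market and states the main theorem, which is proved in Section \ref{proof}. Section \ref{examples} treats markets where side bets are worth little, solves a market with three types in closed form, and shows that the existence theorem of \cite{HM} does not extend to endowments spanning infinitely many factors. A coloring lemma is proved in the appendix.

\section{The Microeconomic Setup}\label{setup}

All random variables live on a standard non-atomic probability space. On the space $L^2_0$ of square integrable random variables with mean zero we write $\ip{X}{Y}$ for the covariance and $|X|$ for the standard deviation. We fix a closed subspace $H\ne\{0\}$ of $L^2_0$, the span of the \textsl{risk factors}, and put $d=\dim H\le\infty$.

The principal has an income $W\in L^2$ and a convex risk measure $\varrho:L^2\to\re\cup\{\infty\}$. Besides convexity we use only that
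\begin{equation}\label{rho}
\varrho(0)=0,\qquad \varrho(W)<\infty,\qquad \varrho(Y+c)=\varrho(Y)-c,\qquad \varrho(Y)\ge-\E[Y]
\end{equation}
for $Y\in L^2$ and $c\in\re$. The last inequality holds for the coherent, law invariant risk measures with the Fatou property that are used in \cite{HM}.

The types $t$ of the agents form a probability space $(T,\mu)$. Type $t$ has risk aversion $\theta(t)\in[a,1]$, where $a>0$, and endowment $\xi(t)\in H$. Both maps are measurable, and $\int|\xi|^2d\mu<\infty$. We call $(T,\mu,\theta,\xi)$ a \textsl{market}, and we usually omit the argument $t$. An agent values a position $Y$ at $\E[Y]-\theta\operatorname{Var}[Y]$. The mean of a claim can be absorbed into its price, so we consider only claims $X\in L^2_0$. The net utility from buying $X$ at the price $\pi$ is
\begin{equation}\label{net}
\theta|\xi|^2-\theta|\xi+X|^2-\pi .
\end{equation}

A \textsl{catalogue} is a pair $X\in L^2(\mu;L^2_0)$, $\pi\in L^1(\mu)$ that is incentive compatible and individually rational: every type $t$ weakly prefers $(X(t),\pi(t))$ to the contract of any other type and to $(0,0)$. We decompose
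\[
X(t)=x(t)+B(t),\qquad x(t)\in H,\quad B(t)\perp H,
\]
and call $B(t)$ the \textsl{side bet}. The catalogue is \textsl{plain} if $B\equiv0$.

The principal may divide the population into finitely many parts, independently of types, and offer one catalogue to each. We call this a \textsl{scheme}. In the terminology of \cite{AS}, ex ante randomization is always available, and we measure the additional value of ex post randomization. If the parts have sizes $\lambda_i$, the aggregate claim and the revenue are
\[
y=\sum_i\lambda_i\int X_i\,d\mu,\qquad I=\sum_i\lambda_i\int\pi_i\,d\mu .
\]
We require that the side bets cancel, that is, $y\in H$. The optimal risk reduction is
\[
\Delta=\sup\{\varrho(W)-\varrho(W-y+I)\},
\]
where the supremum runs over all such schemes. Let $\Delta_0$ be the supremum over schemes of plain catalogues. By (\ref{rho}) and individual rationality,
$0\le\Delta_0\le\Delta\le\varrho(W)+\E[W]+\int\theta|\xi|^2d\mu$.

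\begin{rem}
A natural choice for $H$ is the space of all centered claims on a $\sigma$-field of fundamentals. Side bets are then bets on sunspots, and $d=1$ describes an economy with two fundamental states.
\end{rem}

Our main result is stated in terms of
\[
\Lambda=\log(4/a).
\]

\begin{thm}\label{main}
Let $\varrho$ be convex and satisfy (\ref{rho}).
\begin{enumerate}
\item For every $H$, every $W$ and every market, $\Delta\le2000\,\Lambda^{1/3}\Delta_0$.
\item For each $d<\infty$ there is a constant $c_d>0$ with the following property. For every $a\in(0,1]$ there is a market, independent of $\varrho$, in which a principal with $W=0$ has $\Delta_0>0$ and
\[
\Delta\ge c_1\Lambda^{1/3}\Delta_0\quad\text{if }d=1,\qquad
\Delta\ge c_d\frac{\Lambda^{1/3}}{(\log\Lambda)^{2/3}}\,\Delta_0\quad\text{if }d\ge2 .
\]
\item For every $W$ and every market, $\Delta\le(1+5\Lambda^{1/2}d^{-1/4})^2\Delta_0$. In particular, $\Delta=\Delta_0$ if $d=\infty$.
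\end{enumerate}
\end{thm}

We have not tried to optimize the constants. The gain in (ii) is achieved by a single catalogue.

\section{Proof of the Main Theorem}\label{proof}

We first replace the risk measure by a linear cost. Suppose that providing a claim $X=x+B$ costs the principal $\ip{\zeta}{x}$, where $\zeta\in H$, and put
\begin{equation}\label{change}
q=-\xi-\frac{\zeta}{2\theta},\qquad s=|X|^2,\qquad p=\pi-\ip{\zeta}{x}.
\end{equation}
A contract is then described by an \textsl{offer} $(x,s,p)\in H\times\re\times\re$ with $s\ge|x|^2$. The offer is plain if $s=|x|^2$. In this section we call the margin $p$ its price. The net utility (\ref{net}) becomes
\begin{equation}\label{util}
u_t(x,s,p)=\theta\big(2\ip{q}{x}-s\big)-p=\theta\big(|q|^2-|q-x|^2-(s-|x|^2)\big)-p .
\end{equation}
Thus $q$ is the agent's ideal claim, and $s-|x|^2$ is the variance of the side bet.

Let $R$ be the supremum of $\int p\,d\mu$ over all measurable, incentive compatible and individually rational assignments of offers with $s$ and $p$ integrable. Let $R_0$ be the supremum over plain assignments; these correspond exactly to plain catalogues. Both are at most the full information profit
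\[
S=\int\theta|q|^2d\mu .
\]

\begin{lemma}\label{dual}
Fix a market and $K\ge1$. If $R\le KR_0$ for every $\zeta\in H$, then $\Delta\le K\Delta_0$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the convex set of pairs $(y,I)\in H\times\re$ such that some plain scheme has aggregate claim $y$ and revenue at least $I$. Under the linear tariff $\pi=\ip{\eta}{x}$ an agent buys $-\xi-\eta/(2\theta)$. The aggregate claim is an affine homeomorphism of $\eta\in H$, so $\mathcal A$ contains the region below the graph of a continuous function on $H$.

Put $r(y)=\varrho(W-y)-\varrho(W)$. The interior of $\mathcal A$ is non-empty and misses the convex set $\{I\ge r(y)+\Delta_0\}$, which contains $(0,\Delta_0)$. A separating hyperplane cannot be vertical, since $\mathcal A$ projects onto $H$. Hence there are $\zeta\in H$ and $\beta\in\re$ with
\[
I\le\ip{\zeta}{y}+\beta\ \text{ on }\mathcal A,\qquad \ip{\zeta}{y}+\beta\le r(y)+\Delta_0\ \text{ on }H .
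\]
For this $\zeta$ we have $R_0\le\beta\le\Delta_0$. Any scheme satisfies $I\le\ip{\zeta}{y}+R$. Its risk reduction is therefore
$I-r(y)\le K\beta+\Delta_0-\beta\le K\Delta_0$.
\end{proof}

A \textsl{menu} is a set of offers with non-negative prices that contains $(0,0,0)$. From a finite menu each type picks a best offer, with ties broken in a fixed order. His choice satisfies $0\le p\le\theta(2|q|\sqrt s-s)$, and so
\begin{equation}\label{size}
|x|\le\sqrt s\le2|q|,\qquad p\le\theta|q|^2 .
\end{equation}
In particular the resulting assignment is integrable. We say that a menu \textsl{secures} a measurable function $\psi\ge0$ if each type with $\psi(t)>0$ finds in it an offer whose utility strictly exceeds the supremum of $u_t$ over the offers in the menu priced below $\psi(t)$.

\begin{lemma}\label{finite}
\begin{enumerate}
\item If a menu secures $\psi$, then the supremum of the profits of its finite submenus is at least $\int\psi\,d\mu$.
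\item $R$ is the supremum of the profits of finite menus, and $R_0$ is that of finite plain menus.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $H$ is separable, there is an increasing sequence of finite submenus with dense union. By the continuity of $u_t$, type $t$ eventually pays at least $\psi(t)$. Now apply Fatou's lemma.

(ii) Given an assignment, keep its offers with $p\ge0$, multiply their prices by $1-\varepsilon$, and add the null offer. Consider a type who had utility $v$ and paid $p>0$. His own offer now gives him $v+\varepsilon p$, while one with old price $p'$ gives at most $v+\varepsilon p'$. The new menu therefore secures $(1-\varepsilon)^2p^+$. Apply (i) and let $\varepsilon\to0$.
\end{proof}

The use of a proportional discount to protect revenue against small changes in utilities is well known; see \cite{BBHM}, where it is attributed to Nisan. We shall use it twice more.

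\begin{lemma}\label{tariff}
We have $S\le3\Lambda R_0$, and $c\int_{\{\theta\ge c\}}|q|^2d\mu\le4R_0$ for every $c>0$.
\end{lemma}

\begin{proof}
Under the plain tariff $p=c|x|^2$ an agent buys $\theta q/(\theta+c)$. Hence
\[
R_0\ge\int\frac{c\,\theta^2|q|^2}{(\theta+c)^2}\,d\mu ,
\]
which gives the second claim. For the first, integrate against $dc/c$ over $[a/2,2]$ and note that
\[
\int_{a/2}^2\frac{\theta\,dc}{(\theta+c)^2}=\frac{\theta}{\theta+a/2}-\frac{\theta}{\theta+2}\ge\frac13 .\qedhere
\]
\end{proof}

\subsection{Removing the side bets from a given menu}

Lemma \ref{tariff} gives $R\le3\Lambda R_0$. The cube root comes from the next inequality, which involves neither $a$ nor $d$. It says that if a share $g$ of the full information profit can be earned with side bets, then a share of order $g^{3/2}$ can be earned without them.

\begin{prop}\label{interp}
$R\le(3\cdot2^{14}R_0)^{2/3}S^{1/3}$.
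\end{prop}

\begin{proof}
Fix a finite menu $\{(x_k,s_k,p_k)\}$ and put $\ell_k(y)=2\ip{y}{x_k}-s_k$. Let $p(t)$ be the payment of type $t$, and let $g(t)=p(t)/(\theta|q|^2)\in[0,1]$, with $g=0$ where $q=0$. We shall prove that
\begin{equation}\label{key}
\int p\sqrt g\,d\mu\le3\cdot2^{14}R_0 .
\end{equation}
Since $p=(p\sqrt g)^{2/3}(\theta|q|^2)^{1/3}$, the proposition then follows from H\"older's inequality and Lemma \ref{finite}(ii).

\medskip\noindent\textsl{Step 1: A plain menu for the types with $1\le|q|<2$.}
Keep only the indices $k$ chosen by these types. By (\ref{size}), $|x_k|\le4$. Fix a unit vector $e\in H$ and a number $c\in[-2,2]$, and define affine functions on $H$ by
\[
\varphi_k(y)=c+\tfrac12\ip{e}{y}-\tfrac1{32}\ell_k(y).
\]
The gradient of $\varphi_k$ is $e/2-x_k/16$. Its norm $w_k$ lies in $[1/4,3/4]$. Put
\[
P_k=\{y\in H:\varphi_k(y)=-w_k^2/4\},\qquad \delta_k(y)=\frac{\varphi_k(y)}{w_k}-\frac{w_k}4 .
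\]
The distance to the hyperplane $P_k$ satisfies
\begin{equation}\label{identity}
\dist(y,P_k)^2=\big(\delta_k(y)+w_k/2\big)^2=\varphi_k(y)+\delta_k(y)^2 .
\end{equation}
The new menu offers every plain claim $x\in P_k$ with $1/2\le|x|\le5/2$ at the price $p_k/64$.

Consider a type with $1\le|q|<2$ who chose $k$ from the old menu and had utility $v$. Call him \textsl{served} if $p_k>0$ and $|\delta_k(q)|\le\sqrt g/16$. Put
\[
v'=\theta\big(|q|^2-c-\tfrac12\ip{e}{q}\big)+v/32 .
\]
By (\ref{util}), (\ref{identity}) and $\theta\ell_j(q)-p_j\le v$, any new offer from $P_j$ gives him at most
\[
\theta\big(|q|^2-\varphi_j(q)\big)-p_j/64\le v'+p_j/64 .
\]
In particular, the new offers priced below $p_k/128$ give him at most $v'+p_k/128$.

If he is served, then $\dist(q,P_k)\le1/16+3/8<1/2$. The projection of $q$ onto $P_k$ is therefore on offer. Since $\theta\delta_k(q)^2\le p_k/256$, its utility is
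\begin{equation}\label{own}
v'+p_k/64-\theta\delta_k(q)^2\ge v'+3p_k/256>v'+p_k/128 .
\end{equation}
By (\ref{util}) and (\ref{size}), the same utility is also at least
\begin{equation}\label{rent}
\big(1-\tfrac14-\tfrac1{64}\big)\theta|q|^2>\tfrac23\theta|q|^2 .
\end{equation}

For a type with $p_k>0$, the real numbers $c$ for which $|\delta_k(q)|\le\sqrt g/16$ form an interval of length $w_k\sqrt g/8\ge\sqrt g/32$. This interval lies in $[-2,2]$, because $0\le\ell_k(q)\le4$ and
\[
c=w_k^2/4+w_k\delta_k(q)-\tfrac12\ip{e}{q}+\tfrac1{32}\ell_k(q).
\]
So if $c$ is uniform on $[-2,2]$, he is served with probability at least $\sqrt g/128$.

\medskip\noindent\textsl{Step 2: Combining the scales.}
Preferences and the function $g$ are unchanged when $q,x$ are multiplied by $2^i$ and $s,p$ by $4^i$. Step 1 thus gives a menu for each shell $2^i\le|q|<2^{i+1}$, $i\in\mathbb Z$. Take the union of these menus over the indices $i$ in one residue class modulo $3$, and add the null offer.

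Consider a served type in one of these shells, rescaled so that $i=0$. The claims from other shells have norm at most $5/16$ or at least $4$. The former give him at most $2\theta|q|\cdot\frac5{16}\le\frac58\theta|q|^2$, and the latter give him at most zero. By (\ref{own}) and (\ref{rent}), the union secures the function that equals $p/128$ on the served types of these shells and vanishes elsewhere. By Lemma \ref{finite}(i) its integral is at most $R_0$. Averaging over $c$ and over the three residue classes yields (\ref{key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Proposition \ref{interp} and Lemma \ref{tariff} give $R\le3\cdot2^{28/3}\Lambda^{1/3}R_0$ for every $\zeta$. Since $3\cdot2^{28/3}<2000$, the claim follows from Lemma \ref{dual}.
\end{proof}

When there are many factors, one of them is nearly uncorrelated with the ideal claims and can take the place of the side bet.

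\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $n\le d$ be a positive integer. Among $n$ orthonormal vectors of $H$ there is one, $e$, with $\int\theta\ip{q}{e}^2d\mu\le S/n$. Fix a finite menu. The quadratic equation $|x_k+\tau e|^2=s_k$ has real roots with product $|x_k|^2-s_k$, so it has a root $\tau_k$ with $|\tau_k|\le\sqrt{s_k}$. Replace offer $k$ by the plain offer $(x_k+\tau_ke,s_k,(1-\varepsilon)p_k)$.

Suppose that a type chose $k$ before and chooses $j$ now. Adding the two optimality inequalities and applying (\ref{size}) to both choices, we get
\[
\varepsilon(p_k-p_j)\le2\theta(\tau_j-\tau_k)\ip{q}{e}\le8\theta|q|\,|\ip{q}{e}| .
\]
The Cauchy--Schwarz inequality and Lemmas \ref{finite} and \ref{tariff} now give
\[
R\le\frac{R_0}{1-\varepsilon}+\frac{8S}{\varepsilon\sqrt n}\le\Big(\frac1{1-\varepsilon}+\frac{24\Lambda}{\varepsilon\sqrt n}\Big)R_0 .
\]
The minimum of the bracket over $\varepsilon\in(0,1)$ is $(1+(24\Lambda)^{1/2}n^{-1/4})^2$. Apply Lemma \ref{dual}, taking $n=d$ or letting $n\to\infty$.
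\end{proof}

\subsection{Markets in which side bets are valuable}

Let $d<\infty$ and identify $H$ with $\re^d$. From now on $C_d$ denotes constants that depend only on $d$.

\subsubsection{An inequality for distance functions}

By (\ref{util}), the value of a plain claim to an agent is determined by its distance from his ideal claim. If the principal adds a claim that is closer to him than the old ones, she also benefits the agents on the segment between him and that claim. The next lemma turns this into a bound on how well she can target a set that has a short intersection with every line. Let $\mathbb B$ be the closed ball of radius $3\sqrt d$ about the origin.

\begin{lemma}\label{distance}
Let $M\subset M'$ be finite subsets of $\re^d$ with $0\in M$, and put $D=\dist(\cdot,M)$, $D'=\dist(\cdot,M')$ and $f=D-D'$. Suppose that every line meets the Borel set $A\subset[-2,2]^d$ in a set of length at most $\eta$. Then for every $\lambda>0$,
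\[
\vol\big(A\cap\{D^2-D'^2\ge\lambda\}\big)\le C_d\,\eta\int_U\frac{dy}{D(y)},\qquad U=\mathbb B\cap\{fD\ge\lambda/8\}.
\]
\end{lemma}

\begin{proof}
Discard the null set of points that have several nearest points in $M'$. Split the rest of the set on the left into $E_1$, where $D'<D/2$, and $E_2$, where $D'\ge D/2$. To each of its points $q$ we attach a segment $J(q)$ starting at $q$. Recall that $D$ and $D'$ are $1$-Lipschitz.

If $q\in E_1$, let $J(q)$ have length $D(q)/8$ and be parallel to the first coordinate axis. On it $f\ge D(q)/4$ and $D\ge7D(q)/8$. Since $D(q)^2\ge\lambda$, we get $fD\ge\lambda/8$.

If $q\in E_2$, let $x$ be its nearest point in $M'$, and let $J(q)$ run from $q$ to $(q+x)/2$. Its length is between $D(q)/4$ and $D(q)/2$. Each of its points has $x$ as its unique nearest point in $M'$. Hence $D'$ decreases at unit speed along $J(q)$, so that $f\ge f(q)$ there. Moreover $D\ge D(q)/2$ on $J(q)$, and $2f(q)D(q)\ge\lambda$. Thus $fD\ge\lambda/4$.

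In both cases the length of $J(q)$ is at most $D(q)/2\le|q|/2$, so $J(q)\subset U$ and $D\le2D(q)$ on $J(q)$. Consequently the integral of $1/D$ along $J(q)$ is at least $1/16$.

A line parallel to the first axis that meets $E_1$ contains such a segment, and it meets $E_1$ in length at most $\eta$. By Fubini's theorem, $\vol(E_1)\le16\eta\int_U1/D$.

For $E_2$, fix $x\in M'$ and let $V$ be the set of points whose unique nearest point in $M'$ is $x$. Consider a ray from $x$ that meets $E_2\cap V$, parametrized by the distance $r$ from $x$. Let $r^*$ be the supremum of $r$ on this intersection. Along the ray,
\[
\int\mathbf 1_{E_2\cap V}\,r^{d-1}dr\le\eta\,(r^*)^{d-1},\qquad
\int\mathbf 1_{U\cap V}\,\frac{r^{d-1}}{D}\,dr\ge\frac{(r^*/2)^{d-1}}{16}.
\]
The second bound follows from the segments $J(q)$ with $|q-x|\to r^*$. Integrating over directions and summing over the disjoint sets $V$ gives $\vol(E_2)\le2^{d+3}\eta\int_U1/D$.
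\end{proof}

\subsubsection{The construction}

Divide $[1,2]^d$ into $m^d$ cubes of side $1/m$. A \textsl{cell} is a closed cube of side $1/(2m)$ concentric with one of them. Distinct cells have squared distance at least
\[
\gamma=1/(4m^2).
\]

\begin{lemma}\label{color}
Let $G=m$ if $d=1$, and $G=\lfloor m/(16d\log m)\rfloor$ if $d\ge2$. For large $m$ the cells can be colored with $G$ colors so that the union $A_i$ of the cells of color $i$ is non-empty and meets every line in a set of length at most $C_d\vol(A_i)$, for $i=1,\dots,G$.
\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The market has $n=G/\gamma=4Gm^2$ classes of agents. We number them by
\[
k=(l-1)G+i,\qquad 1\le i\le G,\quad 1\le l\le1/\gamma ,
\]
and call $l$ the layer of class $k$. Class $k$ has risk aversion $\theta_k=2^{k-n}$ and mass $b/\theta_k$, where $b$ normalizes the total mass to one. Within the class, $q=-\xi$ is uniform on $A_i\cup(-A_i)$. We work with $\zeta=0$, so that $p=\pi$.

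\medskip\noindent\textsl{A catalogue with side bets.}
For each $k$ and each $x\in A_i$, where $i$ and $l$ belong to $k$, make the offer
\[
\big(x,\ |x|^2+1-l\gamma,\ \gamma\theta_k/2\big).
\]
Take an agent of class $k$ with $q\in A_i$, and compare the offer of his own class that has $x=q$ with any cheaper one. An offer of an earlier class in the same layer has the same side bet variance, and its claim is at squared distance at least $\gamma$ from $q$. An offer of an earlier layer has a side bet variance that is larger by at least $\gamma$. Before payment, both are worse by at least $\gamma\theta_k$. So is the null offer, since $|q|\ge1$. The menu therefore secures $\gamma\theta_k/2$ from these agents. The integral of this function over the half of the market where $q\in[1,2]^d$ is $nb\gamma/4=Gb/4$. By Lemma \ref{finite}(i), applied to this half, some finite submenu earns at least $Gb/6$ there.

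Choose a unit vector $Y\perp H$ and implement each offer by the claim $X=x+(s-|x|^2)^{1/2}Y$. Give the type $(k,-q)$ the claim opposite to that of $(k,q)$, at the same price. No type gains from a contract of the other half, because then $\ip{q}{x}\le0$. We obtain a catalogue whose aggregate claim is zero. Hence
\begin{equation}\label{lower}
\Delta\ge Gb/3 ,
\end{equation}
and $\Delta_0>0$ by part (i).

\medskip\noindent\textsl{Plain catalogues.}
Since $W=0$, (\ref{rho}) gives $\Delta_0\le R_0$. Fix a finite plain menu. For $j\in\mathbb Z$ let $D_j$ be the distance to the set of claims that it offers at a price below $2^j$. This set contains $0$. Put $f_j=D_{j-1}-D_{j+1}$.

An agent of class $k$ who pays a price in $[2^j,2^{j+1})$ has declined all claims priced below $2^{j-1}$. By (\ref{util}),
\[
D_{j-1}(q)^2-D_{j+1}(q)^2\ge\lambda_{jk}:=2^{j-1}/\theta_k .
\]
Note that $2^{j+1}b/\theta_k=4b\lambda_{jk}$. By Lemmas \ref{distance} and \ref{color}, the profit of the menu is at most
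\[
C_d\,b\sum_j\sum_k\lambda_{jk}\int_{\mathbb B\cap\{8f_jD_{j-1}\ge\lambda_{jk}\}}\frac{dy}{D_{j-1}(y)} .
\]
For fixed $j$ the numbers $\lambda_{jk}$ are distinct powers of two. Those not exceeding $8f_jD_{j-1}$ therefore sum to at most $16f_jD_{j-1}$. Moreover $\sum_jf_j(y)\le2|y|$, because $D_j(y)$ is non-increasing in $j$ and lies in $[0,|y|]$. It follows that $R_0\le C_db$. Together with (\ref{lower}) this gives $\Delta\ge G\Delta_0/C_d$.

\medskip\noindent\textsl{The choice of $m$.}
The risk aversions lie in $[a,1]$ if $4Gm^2\le1+\log_2(1/a)$. For small $a$, take the largest such $m$. If $d=1$, then $G=m$ is of order $\Lambda^{1/3}$. If $d\ge2$, then $m$ is of order $(\Lambda\log\Lambda)^{1/3}$, and $G$ is of order $\Lambda^{1/3}(\log\Lambda)^{-2/3}$. For the remaining values of $a$ we decrease $c_d$ and use any market with $\Delta_0>0$, such as two equally likely types with $\theta=1$ and opposite non-zero endowments.
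\end{proof}

\section{Examples}\label{examples}

In the markets just constructed, risk aversion and endowment are strongly dependent. We first show that some dependence is necessary for a large gain. We then solve two markets explicitly.

\subsection{Known or independent characteristics}

The model of \cite{HM}, in which $\xi\equiv0$, falls under the first part of the next result.

\begin{prop}\label{small}
\begin{enumerate}
\item If $\theta$ or $\xi$ is constant, then $\Delta=\Delta_0$.
\item If $\theta$ and $\xi$ are independent under $\mu$, then $\Delta\le98\,\Delta_0$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{dual} it suffices to compare $R$ with $R_0$. Write $\zeta=ze$, with $z\ge0$ and a unit vector $e\in H$.

(i) If $\theta$ is constant, replace $(x+B,\pi)$ by $(x,\pi+\theta|B|^2)$. If $\xi$ is constant, replace $(X,\pi)$ by $(-\xi-|\xi+X|e,\pi)$. By (\ref{net}) no utility changes, and $\pi-\ip{\zeta}{x}$ does not fall.

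(ii) Let $\kappa^2=\int|\xi|^2d\mu$. By (i) we may assume $\kappa>0$. Put $\tau=z/\kappa$, and let $\bar q(\theta)^2$ be the conditional mean of $|q|^2$ given $\theta$. By (\ref{change}) and independence,
\[
|\kappa-z/(2\theta)|\le\bar q(\theta)\le\kappa+z/(2\theta).
\]
Fix a finite menu and divide the agents into three groups. The first two are empty if $z=0$.

If $\theta<\tau/4$, then $\bar q\le3z/(4\theta)$. By (\ref{size}) this group pays at most $\frac9{16}z^2\int_{\{\theta<\tau/4\}}\theta^{-1}d\mu$. Under the plain tariff $p=z|x|/4$ an agent buys a claim of norm $(|q|-z/(8\theta))^+$. In this group the conditional mean of $|q|$ is at least $z/(2\theta)-\kappa\ge z/(4\theta)$. Hence $R_0\ge\frac1{32}z^2\int_{\{\theta<\tau/4\}}\theta^{-1}d\mu$, and the group pays at most $18R_0$.

The group $\tau/4\le\theta<\tau$ pays at most $\tau\int_{\{\theta\ge\tau/4\}}|q|^2d\mu\le16R_0$, by Lemma \ref{tariff}.

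If $\theta\ge\tau$, then $\kappa/2\le\bar q\le3\kappa/2$. Lemma \ref{tariff} gives
\begin{equation}\label{posted}
\kappa^2c\,\mu(\theta\ge\max\{c,\tau\})\le16R_0\qquad(c\ge0).
\end{equation}
We have $p\le\pi+2z|q|$ by (\ref{size}). Over this group the term $2z|q|$ integrates to at most $3\kappa^2\tau\mu(\theta\ge\tau)\le48R_0$. For the term $\pi$ we use the posted price argument of Myerson \cite{My}. Fix $\xi$, and let $v(c)$ be the best net utility (\ref{net}) that the menu offers at risk aversion $c\ge0$. The function $v$ is convex and non-negative, with slopes at most $|\xi|^2$. Define a measure of mass at most $|\xi|^2$ by $\nu_\xi[0,c]=v'(c+)^+$. Since $v(\theta)\ge\int_0^\theta(v')^+dc$,
\[
\pi\le\theta v'(\theta+)-v(\theta)\le\int_{[0,\theta]}c\,\nu_\xi(dc).
\]
By independence and (\ref{posted}), $\pi$ integrates to at most $16R_0$ over the group. Altogether $R\le(18+16+48+16)R_0$.
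\end{proof}

\subsection{A market with three types}\label{three}

Let $|F|=1$, $H=\re F$ and $W=2F$. There are three groups of mass $1/3$, with
\[
(\theta,\xi)=(1,-2F),\qquad(\tfrac12,-3F),\qquad(1,-4F).
\]
We represent the second group by two points of $T$, of mass $1/6$ each. Take a unit vector $Y\perp F$. The table lists three contracts $(X,\pi)$ and their net utilities.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
 & $(F,3)$ & $(F\pm Y,2)$ & $(4F,12)$\\\hline
group 1 & $0$ & $0$ & $-12$\\
group 2 & $-1/2$ & $0$ & $-8$\\
group 3 & $4$ & $4$ & $4$\\\hline
\end{tabular}
\end{center}
Give the $i$th contract to group $i$, with opposite signs for the two halves of group 2. This is a catalogue with aggregate claim $W$, and it leaves the principal with the sure amount $17/3$. The more risk tolerant agents buy the same hedge as group 1, and they accept a gamble in return for a discount.

\begin{prop}\label{ex1}
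For every convex $\varrho$ satisfying (\ref{rho}), this catalogue is optimal and $\Delta>\Delta_0$.
\end{prop}

\begin{proof}
For later use, let group 3 have endowments $-4F-h$, where $h\perp F$ has a symmetric discrete distribution. At present $h=0$. In any catalogue, pick one type from each group, and let $u_{ij}$ be the net utility of the $i$th from the contract $(X_j,\pi_j)$ of the $j$th. Expanding (\ref{net}) gives
\begin{align*}
&u_{11}+2u_{22}+\tfrac12(u_{11}-u_{12})+\tfrac12(u_{33}-u_{31})+\tfrac12(u_{33}-u_{32})\\
&\quad=17+|h|^2-|X_1-F|^2-|X_3-4F-h|^2-\ip{h}{X_1+X_2}-(\pi_1+\pi_2+\pi_3).
\end{align*}
The five terms on the left are non-negative. If the three types are drawn independently, then $\ip{h}{X_1+X_2}$ has mean zero. The revenue is therefore at most one third of the mean of $17+|h|^2$.

Suppose that equality holds. Then $X_1=F$ and the five terms vanish. Thus $\pi_1=3$, $u_{12}=u_{22}=0$ and $u_{32}=u_{31}=4$. The equation $u_{32}-u_{12}=4$ reads $4\ip{F}{X_2}+2\ip{h}{X_2}=4$, and it holds for both $h$ and $-h$. Together with $u_{12}=u_{22}=0$ it yields
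\begin{equation}\label{forced}
\ip{F}{X_2}=1,\qquad |X_2|^2=2,\qquad \ip{h}{X_2}=0\ \text{ for every value of }h .
\end{equation}

Now let $h=0$. By (\ref{rho}), the principal's final risk is at least minus her revenue, so our catalogue is optimal. No claim in $\re F$ satisfies (\ref{forced}). By individual rationality, the plain catalogues with non-negative revenue form a compact set. Their revenues are therefore bounded away from $17/3$.
\end{proof}

\begin{rem}
Suppose that the principal carries a further risk $Z\in L^2_0$ with $Z\perp F$ and $|Z|\le1/3$, and that she may write claims on it. With a unit vector $Y$ orthogonal to $F$ and $Z$, she can give group 2 the claims $F+3Z\pm(1-9|Z|^2)^{1/2}Y$. The table is unchanged, and she again ends up with $17/3$ for sure. Strictly risk averse agents thus absorb $Z$ at no cost to her, although it hedges nothing for them.
\end{rem}

\subsection{A market without an optimal catalogue}

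Let $F$ be standard normal and $W=2F$. As in \cite{HM}, let the principal write claims only on her own income. In our terms she uses plain catalogues, where $H$ consists of all centered square integrable functions of $W$. Complete $F$ to an orthonormal basis $F,h_2,h_3,\dots$ of $H$. Keep the first two groups of Section \ref{three}. Give the third the endowments $-4F-h$, where $h$ equals each of $h_i$ and $-h_i$ with probability $2^{-i}$.

\begin{prop}
For every convex $\varrho$ satisfying (\ref{rho}), the infimum of the principal's risk over catalogues written on $W$ is $-6$, and it is not attained. The same holds for schemes of such catalogues.
\end{prop}

\begin{proof}
By the proof of Proposition \ref{ex1}, the revenue of a catalogue is at most $6$. It is strictly less for a plain catalogue, since by Parseval's identity no element of $H$ satisfies (\ref{forced}). The risk is therefore greater than $-6$.

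Conversely, fix $i$. Give group 1 the contract $(F,3)$, and the halves of group 2 the contracts $(F\pm h_i,2)$. In group 3, give $(F+h,2)$ to the types with $h=\pm h_i$, and $(4F+h,13)$ to all others. These two kinds of types get the utilities $6$ and $4$, the first two groups get $0$, and (\ref{net}) shows that nobody does better with another contract. The principal's position is $6-\frac{11}3\,2^{1-i}+2^{-i}W$. By convexity $\varrho(2^{-i}W)\le2^{-i}\varrho(W)$, so her risk tends to $-6$ as $i\to\infty$.
\end{proof}

This does not contradict the footnote in \cite{HM}, which refers to the finite-dimensional types of \cite{CET}. It shows that some restriction on the endowments is needed.

\section{Conclusions}

Side bets have no value when mean-variance agents hide only their risk aversion or only their endowment. When they hide both, side bets can be a necessary part of the optimal catalogue. With finitely many factors, and with random splitting of the market allowed, their worst-case value grows like $(\log(1/a))^{1/3+o(1)}$. The growth is slow, and the exponent does not depend on the number of factors. For one factor the order is exact. For $d\ge2$ our bounds differ by a factor of order $(\log\Lambda)^{2/3}$, which comes from the random coloring, and we do not know whether it can be removed. We also leave open the sharp joint dependence on $a$ and $d$, and whether the upper bounds hold for a principal who cannot split the market.

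\appendix
\section{Proof of the coloring lemma}

If $d=1$, give each cell its own color. If $d\ge2$, color the cells independently and uniformly at random.

A line that meets $[1,2]^d$ does so in a segment whose endpoints lie in two closed cubes of the grid. The segment lies in the convex hull of these two cubes. There are at most $m^{2d}$ such hulls. Each lies within distance $\sqrt d/m$ of a segment of length at most $\sqrt d$, so it meets at most $K_dm$ cells, for some constant $K_d\ge1$.

Let $N$ be the number of cells of a given color that meet a given hull. Then $\E[e^N]\le\exp((e-1)K_dm/G)$. By Markov's inequality, the probability that $N\ge3K_dm/G$ is at most $e^{-m/G}\le m^{-16d}$. By Chernoff's bound, the probability that a given color has fewer than $m^d/(2G)$ cells is at most $\exp(-m^d/(8G))\le m^{-2d}$. Since
\[
G\,(m^{2d}m^{-16d}+m^{-2d})<1,
\]
some coloring avoids all these events. For that coloring $\vol(A_i)\ge2^{-d-1}/G$. Each cell has diameter $\sqrt d/(2m)$, so every line meets $A_i$ in length at most $3K_d\sqrt d/(2G)$. \qed

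\begin{thebibliography}{99}

\bibitem{AS} R. Arnott and J. Stiglitz, Randomization with asymmetric information, \textit{RAND Journal of Economics} 19 (1988).

\bibitem{BBHM} M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour, Reducing mechanism design to algorithm design via machine learning, \textit{Journal of Computer and System Sciences} 74 (2008).

\bibitem{BE} P. Barrieu and N. El Karoui, Inf-convolution of risk measures and optimal risk transfer, \textit{Finance and Stochastics} 9 (2005).

\bibitem{BCKW} P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg, Pricing lotteries, \textit{Journal of Economic Theory} 156 (2015).

\bibitem{CET} G. Carlier, I. Ekeland and N. Touzi, Optimal derivatives design for mean-variance agents under adverse selection, \textit{Mathematics and Financial Economics} 1 (2007), 57--80.

\bibitem{CMS} S. Chawla, D. Malec and B. Sivan, The power of randomness in Bayesian optimal mechanism design, \textit{Games and Economic Behavior} 91 (2015).

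\bibitem{GL} S. Gauthier and G. Laroque, On the value of randomization, \textit{Journal of Economic Theory} 151 (2014).

\bibitem{HN} S. Hart and N. Nisan, Selling multiple correlated goods: revenue maximization and menu-size complexity, \textit{Journal of Economic Theory} 183 (2019).

\bibitem{HM} U. Horst and S. Moreno-Bromberg, Risk minimization and optimal derivative design in a principal agent game, arXiv:0710.5512 (2007).

\bibitem{MR} M. Mussa and S. Rosen, Monopoly and product quality, \textit{Journal of Economic Theory} 18 (1978).

\bibitem{My} R. Myerson, Optimal auction design, \textit{Mathematics of Operations Research} 6 (1981).

\bibitem{RC} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \textit{Econometrica} 66 (1998).

\bibitem{St} R. Strausz, Deterministic versus stochastic mechanisms in principal-agent models, \textit{Journal of Economic Theory} 128 (2006).

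\end{thebibliography}

\end{document}
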